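# Anonymous, Substitutable and Tail-Independent Reserve Rules Ration Scarce Units at Most Two Categories at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When a patient qualifies for several reserve categories, a rationing rule must decide which category pays for her. Sun's Sequential Category Updating rule decides this with a precedence order supplied as input. We determine the alternatives, for any number of categories and any fixed capacities.

We consider deterministic rules, defined on all profiles of strict priorities, that satisfy eligibility compliance, non-wastefulness and respect for priorities. We also require anonymity, substitutability and *tail independence*: the part of a category's list below an unserved agent is irrelevant. Call a system *scarce* if each category has at least as many eligible agents as there are units in total. We prove that, on scarce systems, every such rule serves the same agents as a fixed sequence of stages, each involving at most two categories. On other systems it serves at least those agents. Conversely, every such sequence arises from a rule that satisfies all these axioms and has maximum cardinality. The bound of two is tight.

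## 1. Introduction

During the COVID-19 pandemic, reserve systems became a standard way to ration vaccines and treatments. In the model of Pathak, Sönmez, Ünver and Yenmez (2024), identical units are divided among categories, and each category ranks its own eligible patients. They propose three axioms: eligibility compliance, non-wastefulness and respect for priorities. Aziz and Brandl (2021) add maximum cardinality and achieve all four with the Reverse Rejecting (REV) rule, which needs a baseline order over patients.

Sun (2025) removes the baseline. His Sequential Category Updating (SCU) rule follows a precedence order over categories, and he characterizes it by an axiom that requires this order to be respected. His model also allows categories to be processed simultaneously, but SCU handles such categories by breaking the tie. Precedence orders have substantial and often unintended effects (Dur, Kominers, Pathak and Sönmez, 2018). This leads to our first question: *Does sequential processing follow from axioms that do not mention an order?*

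Delacrétaz (2021) processes all categories at once by letting them pay for fractions of a patient's unit. Our second question is: *When units are indivisible, how many categories can be processed simultaneously?*

Table 1 summarizes the answers.

| Capacities | Further axioms | Resulting rules on scarce systems |
|---|---|---|
| arbitrary | anonymity, tail independence | sequences of stages with at most two categories each |
| all equal to one | anonymity, tail independence | SCU with a strict precedence order |
| all equal to one | none | deferred acceptance with personal orders |

*Table 1. Every row assumes eligibility compliance, non-wastefulness, respect for priorities and substitutability. Rules are compared by the agents they serve.*

Our contributions are as follows.

- **First,** under the axioms in the first row, we prove that every rule serves all agents chosen by a fixed sequence of one- and two-category stages, with equality on scarce systems (Theorem 1). No axiom compares different capacity vectors or prescribes how a conflict between categories is resolved.
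- **Second,** we show that every such sequence extends to a maximum-cardinality rule with the same properties (Theorem 2). The classification on scarce systems is therefore exact. On other systems the stages need not determine the outcome (Example 3).
- **Third,** we separate two categories from three. Two categories with $Q$ units in total admit at least $2^{(Q-1)!}$ such rules, and they can share their common top patients evenly. With three or more categories, every such rule sometimes makes one category pay for all the patients it shares with another, even when their number is half the smaller capacity (Propositions 3 and 4). For unit capacities we also give a classification without anonymity or tail independence (Theorem 3).

## 2. Related Work

The closest result is Theorem 3 of Doğan, Imamura and Yenmez (2026). For two categories, they derive a reserve order from two irrelevance conditions and the requirement that elementary conflicts always be resolved in the same way. We allow any number of categories and impose no such requirement. We obtain a larger family of rules, and neither theorem implies the other. Aziz and Brandl (2021), Banerjee, Eichhorn and Kempe (2023) and Sun (2025) describe the outcomes that satisfy the four axioms in a single instance. We study how outcomes in different instances fit together.

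Kominers and Sönmez (2016) study precedence orders over individual slots. Doğan, Doğan and Yıldız (2021) characterize the resulting lexicographic choice rules by varying the capacity. Hierarchies of individuals and pairs also arise in house allocation (Ehlers and Klaus, 2004), and Kojima and Manea (2010) axiomatize deferred acceptance. The axioms in those two papers concern the full assignment, whereas our three additional properties concern only who is served.

Our offer procedure and fixed-point arguments follow Kelso and Crawford (1982), Fleiner (2003) and Hatfield and Milgrom (2005). The promotion of rejected agents in Section 6 is due to Király (2011) and Kavitha (2014). Our equal-split rule is an integer, two-category version of Delacrétaz's idea.

## 3. Preliminaries

Fix a set $C$ of $k$ categories with capacities $q_c\ge1$, and let $Q=\sum_c q_c$. Agents come from an infinite pool. A *system* $X=(X_c)_{c\in C}$ gives each category a finite list of its eligible agents, in strictly decreasing priority. The agents of $X$ are those on some list, and $|X|$ is their number. An agent on exactly one list is *exclusive*. The system is *scarce* if every list has at least $Q$ agents.

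We write $X-x$ or $X-A$ for the result of deleting agents from all lists. To *cut* list $c$ is to remove its last entry, and the result is written $X^{-c}$. Vector inequalities are coordinatewise, and $e_c$ is a unit vector.

### 3.1 Fundamental Axioms

A matching assigns each agent to at most one category, and at most $q_c$ agents to category $c$.

- It *complies with eligibility* if everyone assigned to $c$ is on $X_c$.
- It is *non-wasteful* if $c$ is full whenever $X_c$ contains an unmatched agent.
- It *respects priorities* if nobody assigned to $c$ is below an unmatched agent on $X_c$.
- It has *maximum cardinality* if no eligibility-compliant matching is larger.

A *rule* $f$ selects a set $f(X)$ of *served* agents in every system. It is *valid* if $f(X)$ is always the matched set of a matching that satisfies the first three axioms. A valid rule serves $Q$ agents in a scarce system, since otherwise every list would contain an unserved agent and every category would be full.

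### 3.2 Additional Properties for Rules

**Definition 1 (Regular Rule).** A valid rule $f$ is *regular* if it satisfies the following.

- *Anonymity:* renaming the agents of $X$ renames $f(X)$ accordingly.
- *Substitutability:* $f(X)\setminus\{x\}\subseteq f(X-x)$ for every agent $x$.
- *Tail independence:* if $y\in X_c$ is unserved and $X'$ differs from $X$ only in the part of list $c$ after $y$, then $f(X')=f(X)$.

Anonymity excludes a baseline order. Substitutability says that nobody loses her unit because another patient withdraws. It is also the standard condition for using a rule inside deferred acceptance with several hospitals. Tail independence says that entries through which nobody can be served have no effect. The modified tail may gain or lose agents.

### 3.3 Previous Algorithms

REV violates substitutability, as the example in Remark 1 of Aziz and Brandl (2021) shows.

SCU takes a precedence order and a set of preferential categories. It examines eligible agent–category pairs by precedence, and by priority within a category. It keeps a pair if the kept pairs extend to a matching that maximizes both the number of matched agents and the number in preferential categories. Sun (2025) proves that the two maxima are compatible and that SCU satisfies the four axioms.

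**Proposition 1.** *SCU is regular.*

*Proof.* Anonymity is clear. Give the $t$-th examined pair weight $1+2^{-t}$, plus $1$ if its category is preferential. SCU returns the unique maximum-weight matching, and this remains true after any pairs are removed.

**Substitutability:** Decompose the difference between the optimal matchings of $X$ and $X-x$ into alternating paths and cycles. Switching a component that avoids $x$ would improve one of the matchings. So there is at most one component, a path starting at $x$, and no other agent on it loses her unit.

**Tail independence:** Removing all entries after $y$ from list $c$ leaves the optimum unchanged. In an optimal dual solution for this smaller problem, $y$ has price zero, so the price of $c$ is at least the weight of $(y,c)$. Any pairs appended after $y$ have strictly slack dual constraints, so they are unused. ∎

## 4. Ledger Rules

In this section we represent rules by the number of agents they charge to each category.

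### 4.1 The Offer Procedure

**Definition 2 (Ledger).** A *ledger* is a map $s$ from systems to $\mathbb Z_{\ge0}^C$, invariant under renaming agents, such that:

- **(L1)** $\sum_c s_c(X)=|X|$, and $s_c(X)=0$ if $X_c$ is empty;
- **(L2)** $s(X-x)\le s(X)$;
- **(L3)** $s_d(X^{-c})\ge s_d(X)$ for $d\ne c$.

For each agent $x$ of $X$, the difference $s(X)-s(X-x)$ is a unit vector. We denote its category by $m_X(x)$.

**Example 1.** Fix an order of the categories, and charge each agent to the first category that lists her. This is a ledger.

**Example 2.** For two categories $a,b$, let $O$ be the subsystem of agents on both lists. Let $h$ be an integer function, invariant under renaming, such that $h(\emptyset)=0$ and deleting an agent lowers $h$ by $0$ or $1$. Charge exclusive agents to their own category. Charge a further $h(O)$ to $a$ and $|O|-h(O)$ to $b$. Conditions (L1) and (L2) are immediate. A cut either deletes an exclusive agent or moves an agent from $O$ to the exclusive agents of the other category, which gives (L3). The *equal-split* ledger has $h(O)=\lceil |O|/2\rceil$.

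**Lemma 1.** *Let $x$ be last on list $c$. Then $s(X)$ and $s(X^{-c})$ differ by at most one in each coordinate. They are equal if $m_X(x)\neq c$.*

*Proof.* Both vectors are at least $s(X-x)$, and their sums exceed its sum by at most one. If $m_X(x)\ne c$, then (L3) gives $s(X^{-c})\ge s(X)$, and (L1) gives equality. ∎

We use three consequences without further comment.

- Appending an exclusive agent to list $c$ adds $e_c$.
- We have $s_c(X)\le|X_c|$, as is seen by emptying list $c$.
- If $s_c(X)=0$, emptying list $c$ leaves $s(X)$ unchanged.

A *prefix* $P$ of $X$ consists of an initial segment of each list. Given $r\in\mathbb Z_{\ge0}^C$, it is *feasible* if $s(P)\le r$. It is *terminal* if, in addition, every $c$ has $s_c(P)=r_c$ or $P_c=X_c$.

> **Algorithm 1 (Offer Procedure).** Start with the empty prefix $P$. While some $c$ has $s_c(P)<r_c$ and $P_c\ne X_c$, extend $P_c$ by one entry. Return the set $g^r(X)$ of agents of $P$ and the load vector $\sigma^r(X)=s(P)$.

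We call $(g^r,\sigma^r)$ the *stage* of $s$ with capacity $r$. It ignores every list with $r_c=0$. A stage with capacity $e_c$ serves the first agent on list $c$, if there is one, and is called a *pick* by $c$.

**Lemma 2.**

1. *Every feasible prefix extends to a terminal one. Every terminal prefix has agent set $g^r(X)$ and ledger value $\sigma^r(X)$.*
2. *$g^r(X)\setminus\{x\}\subseteq g^r(X-x)$ and $\sigma^r(X-x)\le\sigma^r(X)$.*
3. *$g^r(X^{-c})\subseteq g^r(X)$, and $\sigma^r_d(X^{-c})\ge\sigma^r_d(X)$ for $d\neq c$.*
4. *$g^r$ is regular for capacities $r$, and it serves the first $r_c$ agents of each list $c$.*

*Proof.* (1) Each step of Algorithm 1 preserves feasibility, by (L3) and Lemma 1. The union of two feasible prefixes is feasible by (L3). Suppose $P$ is terminal and $P'\supseteq P$ is feasible. For each $c$, either $s_c(P)=r_c$ or only other lists were extended. Hence $s(P')\le s(P)$, and (L1) shows that $P$ and $P'$ have the same agents and value. Apply this to the union of two terminal prefixes.

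(2) If $P$ is terminal in $X$, then $P-x$ is feasible in $X-x$. Extend it to a terminal prefix $P'$. If $s_c(P)<r_c$, list $c$ was already exhausted, so $s_c(P')\le s_c(P-x)\le s_c(P)$.

(3) A terminal prefix of $X^{-c}$ is feasible in $X$. Extend it and argue as in (2).

(4) Let $P$ be terminal and let $A$ be a set of its agents. By (L1) and (L2), the categories listing members of $A$ in $P$ have total load at least $|A|$. Hall's theorem gives a matching of all agents of $P$, within the lists of $P$, with loads $s(P)$. This matching proves validity. Anonymity is clear, and substitutability is (2). Changing a list after an unserved agent leaves $P$ terminal, which gives tail independence. Finally, $P_c\ne X_c$ implies $|P_c|\ge s_c(P)=r_c$. ∎

### 4.2 Composing Stages

A *selector* is a pair $(g,\sigma)$ that is invariant under renaming and satisfies parts 2 and 3 of Lemma 2. Here $g(X)$ is a set of agents of $X$, and $\sigma(X)\in\mathbb Z_{\ge0}^C$ sums to $|g(X)|$ and vanishes on empty lists. For a selector and a ledger $t$, define
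$$(\sigma*t)(X)=\sigma(X)+t(X-g(X)).$$

**Lemma 3.** *The map $\sigma*t$ is a ledger. Suppose $(g,\sigma)$ is a stage with capacity $r$, and let $r'\ge r$. Then the stage of $\sigma*t$ with capacity $r'$ consists of $(g,\sigma)$, followed by the stage of $t$ with capacity $r'-r$ on the remaining agents.*

*Proof.* (L1) is clear. Deleting an agent can only shrink the remainder $X-g(X)$, which gives (L2). After a cut, the remainder contains the subsystem $X^{-c}-g(X)$. This subsystem is either $X-g(X)$ or its cut, which gives (L3).

Let $P$ be terminal for the first stage in $X$, and let $P'$ be terminal for the second in $X-g(X)$. Let $P''$ be the longest prefix of $X$ with $P''-g(X)=P'$. Then $P$ is a terminal prefix of $P''$, so
$$(\sigma*t)(P'')=\sigma(X)+t(P')\le r'.$$
If $P''_c\ne X_c$, neither stage exhausted list $c$, so equality holds in coordinate $c$. Thus $P''$ is terminal. ∎

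**Definition 3 (Pairwise Sequential Rule).** Write $q=r^1+\dots+r^n$, where each $r^i$ has at most two nonzero coordinates, and fix a stage with capacity $r^i$ for each $i$. The associated *pairwise sequential rule* applies these stages in order, each to the agents not yet served.

By Lemma 3, such a rule equals $g^q$ for some ledger, so it is regular.

Let $E_r\oplus Y$ be the system $Y$ with $r_c$ new exclusive agents at the head of each list $c$. The formula
$$(s/r)(Y)=s(E_r\oplus Y)-r$$
defines a ledger. We say that $s$ *splits at* $r$ if $s=\sigma^r*t$ for some ledger $t$, where $\sigma^r$ is the stage of $s$ itself. Evaluating at $E_r\oplus Y$ shows that $t$ must be $s/r$. Every ledger splits at $0$.

### 4.3 The Ledger of a Regular Rule

**Lemma 4.** *For every regular rule $f$, there is a ledger that splits at $q$ and satisfies $g^q(X)\subseteq f(X)$ for all $X$.*

*Proof.* Form $X^+$ by appending $q_c+1$ exclusive agents, called *pads*, to each list $c$. The last pad of each list is unserved, so all $Q$ units are used. Let $g(X)$ be the set of agents of $X$ in $f(X^+)$. Let $\sigma_c(X)$ be $q_c$ minus the number of served pads of $c$. Substitutability gives $g(X)\subseteq f(X)$ and part 2 of Lemma 2.

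For part 3, let $x$ be last on $X_c$. In $(X^{-c})^+$, append $x$ and a second group of pads to list $c$. By tail independence, the served set does not change. Deleting the first group of pads of $c$ now yields $X^+$, and substitutability gives part 3. Thus $(g,\sigma)$ is a selector.

Put $s=\sigma*t$, with $t$ as in Example 1. It remains to show that $(g,\sigma)$ is the stage of $s$ with capacity $q$.

Let $P_c$ be the longest initial segment of $X_c$ inside $g(X)$. If $P_c\ne X_c$, the next agent $y_c$ is unserved in $X^+$. No pad of $c$ is then served, so $\sigma_c(X)=q_c$. By tail independence, we may remove from each such list the entries strictly between $y_c$ and the pads. We may then delete the agents $y_c$, since the $Q$ served agents remain served. Hence $f(P^+)=f(X^+)$. It follows that $P$ has agent set $g(X)$, that $s(P)=\sigma(X)$, and that $P$ is terminal. ∎

## 5. Sequentially Processing Pairs of Categories

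We now state the main result.

**Theorem 1.** *Fix any categories and capacities. For every regular rule $f$, there is a pairwise sequential rule $g$ such that $g(X)\subseteq f(X)$ for every system $X$. Consequently, $f(X)=g(X)$ whenever $g(X)$ has maximum cardinality, and in particular on all scarce systems.*

The proof first shows that a ledger is determined by its restrictions to pairs of categories. It then extracts an order on individual units. Finally, it uses a third category to force the restriction to a pair to split.

### 5.1 Reduction to Two Lists

An *$ab$-system* has all lists other than $a$ and $b$ empty. We write $s^{ab}$ for the restriction of $s$ to such systems.

**Lemma 5.** *Suppose two ledgers satisfy $s(X)\neq s'(X)$. Then deletions and cuts produce a system $X_0$ with at most two nonempty lists such that*
$$s(X_0)\ne s'(X_0),\qquad s(X_0)\le s(X),\qquad s'(X_0)\le s'(X).$$

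*Proof.* Among systems obtained by deletions and cuts that satisfy the three relations, choose $X_0$ with the fewest entries. The ledgers agree on $X_0-x$ for every $x$. Therefore $s(X_0)-s'(X_0)=e_a-e_b$ for some $a\ne b$, and every agent has $m_{X_0}(x)=a$ under $s$ and $m_{X_0}(x)=b$ under $s'$. By Lemma 1, cutting a third list would change neither value. So all other lists are empty. ∎

Taking $s'=\sigma^r*(s/r)$ gives the following criterion:
$$\text{if } s^{ab}\text{ splits at }(r_a,r_b)\text{ for all } a\ne b,\text{ then } s\text{ splits at } r. \tag{1}$$

To *strip* $a$ from an $ab$-system, repeat the following until list $a$ is empty. Let $x$ be last on list $a$ in the current system $V$. If $m_V(x)=a$, delete $x$. Otherwise, cut list $a$. Each step preserves $s_b$ and does not increase $s_a$. The result is a single list for $b$, whose length is the initial value of $s_b$.

For a third category $c$, let $V[\Lambda]$ denote the $ab$-system $V$ with $\Lambda$ added as list $c$.

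**Lemma 6.** *Suppose stripping $a$ from $X$ gives $H$, and let $\Lambda$ be a list of some agents of $H$. If $s_c(X[\Lambda])=0$, then $s_c(H[\Lambda])=0$.*

*Proof.* Suppose $s_c(V[\Lambda])=0$ before a step. A deletion preserves this by (L2). In a cut step, both $V[\Lambda]$ and $V[\Lambda]-x$ charge nothing to $c$, so emptying list $c$ changes neither value. Hence $m_{V[\Lambda]}(x)=m_V(x)\ne a$, and the cut leaves $s(V[\Lambda])$ unchanged. ∎

### 5.2 The Order on Slots

A *slot* is a pair $(a,i)$ with $a\in C$ and $i\ge1$. For $a\ne b$, the *duel* between $(a,i)$ and $(b,j)$ has $i-1$ exclusive agents on list $a$, $j-1$ on list $b$, and one further agent at the end of both. Write $(a,i)\rhd(b,j)$ if its ledger value is $(i,j-1)$. Otherwise its value is $(i-1,j)$, and $(b,j)\rhd(a,i)$. Within a category, put $(a,i)\rhd(a,i')$ for $i<i'$.

**Lemma 7.** *The relation $\rhd$ is a linear order. If $s$ splits at $q$, the slots $(c,i)$ with $i\le q_c$ precede all other slots.*

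*Proof.* It suffices to exclude cycles of length three. For slots of three different categories, put one agent after the appropriate exclusive agents on all three lists. The category charged for her is still charged after she is cut from either other list, by (L3). Its slot therefore wins both duels.

Next suppose $i<i'$ and $(a,i')\rhd(b,j)$. Deleting exclusive agents of $a$ keeps $s_b\le j-1$, so $(a,i)\rhd(b,j)$. This excludes the remaining cycles.

Finally, let $i\le q_a$ and $j>q_b$. In the duel, $g^q$ serves all $i$ agents on list $a$ and $q_b$ exclusive agents of $b$. Thus $\sigma^q_a\ge i$, and splitting gives $s_a\ge i$. ∎

### 5.3 Two Splitting Lemmas

The first lemma shows that a slot of a third category forces a split.

**Lemma 8.** *Let $a,b,c$ be distinct. Suppose exactly $r_a$ slots of $a$ and $r_b$ slots of $b$ precede $(c,l)$, where both numbers are finite. Then $s^{ab}$ splits at $r=(r_a,r_b)$.*

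*Proof.* Replacing $s$ by $s/((l-1)e_c)$, we may assume $l=1$. Let $s'$ be the ledger that applies the stage $\sigma^r$, then a pick by $c$, and then $s/r$. We must show that $s$ and $s'$ agree on $ab$-systems.

They agree on $ac$-systems whose list $c$ has at most one entry. Indeed, if that agent has position $i$ on list $a$, both charge her to $a$ exactly when $i\le r_a$. If she is not on list $a$, all agents are exclusive. The same holds for $bc$-systems.

Suppose they disagree on an $ab$-system $X$, and choose $n=|X|$ as small as possible. For every $ab$-system $V$ with $|V|\le n$ and every agent $z$ of $V$,
$$s_c(V[z])=1\iff z\notin g^r(V). \tag{2}$$
This holds for $s'$ by construction. If $s(V[z])\ne s'(V[z])$, Lemma 5 produces an $ab$-system with at least $n$ agents. Both ledgers then charge all agents of $V[z]$ to $a$ and $b$, so their $c$-coordinates still agree.

**Case 1: $g^r$ serves everyone in $X$.** If $s(X)\le r$, then $X$ is terminal and $s(X)=s'(X)$. So assume, by symmetry, that $s_b(X)>r_b$. Strip $a$ to obtain $H$, and let $z$ be its last agent. By (2) and Lemma 6, $s_c(H[z])=0$. But $H[z]$ is the duel between $(b,s_b(X))$ and $(c,1)$, which $c$ wins.

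**Case 2: some agent $v$ is unserved and $\sigma^r(X)\ne r$.** Say $\sigma^r_a(X)<r_a$. A terminal prefix exhausts list $a$, so
$$s_a(X)\le\sigma^r_a(X)=s'_a(X).$$
That prefix is also terminal in $X-v$. By minimality,
$$s_a(X)\ge s_a(X-v)=s'_a(X-v)=\sigma^r_a(X).$$
Hence $s(X)=s'(X)$.

**Case 3: some agent $v$ is unserved and $\sigma^r(X)=r$.** Put $Y=X-g^r(X)$. We insert $r_a$ exclusive agents at the head of list $a$ and $r_b$ at the head of list $b$, one at a time, deleting one served agent after each insertion.

Let $U$ be the current system. It has $n$ agents, loads $r$ and remainder $Y$. Let $V$ be $U$ after inserting an agent $x$. By Lemma 2, all inserted agents are served, and
$$g^r(V)=(g^r(U)\cup\{x\})\setminus\{y\}$$
for an original agent $y\in g^r(U)$. The stage is full, so deleting $v$ or $y$ from $V$ does not change this set.

Applying (2) to $V-v$ and then (L2) gives $s_c(V[y])=1$. Therefore $s(V[y])=s(V-y)+e_c$. Applying (2) to $U$ gives $s_c(U[y])=0$, so
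$$s(U)=s(U[y])\le s(V[y]).$$
Since $|U|=|V-y|$, we obtain $s(U)=s(V-y)$. Continue with $V-y$.

The process ends at $E_r\oplus Y$. Thus $s(X)=r+(s/r)(Y)=s'(X)$.

Each case gives a contradiction. ∎

The second lemma prevents stages for different pairs from overlapping.

**Lemma 9.** *Let $a,b,c$ be distinct and $j\ge1$. Suppose $s^{ac}$ splits at $(i,0)$, and $s^{ab}$ splits at $(i,j)$ but not at $(i,j-1)$. Then $s^{bc}$ splits at $(j,0)$.*

*Proof.* We work with these three lists. Put $r=(i,j,0)$ and $s'=\sigma^r*(s/r)$. The ledgers $s$ and $s'$ agree on $ab$-systems and on $ac$-systems. We show that they agree on $bc$-systems.

**Step 1: There is an $ab$-system $W$ such that**
$$s(W)=(\alpha,j),\qquad s(W^{-b})=(\alpha+1,j-1),\qquad \alpha<i. \tag{3}$$

Suppose there is none. In any $ab$-system, start from a prefix that is terminal for $(i,j-1)$ and continue Algorithm 1 with capacity $(i,j)$. Extending list $b$ to an already served agent cannot change the ledger, since a change would give (3). The first new agent adds $e_b$ and ends the procedure. So the stage $(i,j)$ is the stage $(i,j-1)$ followed by a pick by $b$. Then $s^{ab}$ splits at $(i,j-1)$, a contradiction.

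**Step 2: If $s'(Z)\le r$, then $s(Z)=s'(Z)$.**

Otherwise, Lemma 5 gives a $bc$-system $Z_0$ with $s'(Z_0)=ne_b$ and $s_c(Z_0)>0$, where $1\le n\le j$. All its agents are on list $b$. Choose $n$ minimal. By Lemma 5 again,
$$s'(Z)\le(i,n-1,0)\implies s(Z)=s'(Z). \tag{4}$$

For $h=j,j-1,\dots,n$, we construct an $ab$-system $V$ and a prefix $P$ of it, with the same agents and the same list $a$, such that
$$s_b(V)\ge h,\qquad s(P)=(\alpha+1,h-1).$$
For $h=j$, take $W$ and $W^{-b}$. To lower $h$, cut list $b$ of $P$ until its last agent $x$ has $m_P(x)=b$. These cuts preserve $s(P)$ and hence the agent set. Such an $x$ is reached because $s_b(P)>0$. Now delete $x$ from both $P$ and $V$.

At $h=n$, strip $a$ from $V$ to obtain a list $H$ of length at least $n$. Copy list $c$ of $Z_0$ onto the first $n$ agents of $H$, and call it $\Lambda$. By (L2), $s_c(H[\Lambda])>0$.

On the other hand, $s'(P[\Lambda])=(\alpha+1,n-1,0)$, so $s_c(P[\Lambda])=0$ by (4). Then (L3) gives $s_c(V[\Lambda])=0$, and Lemma 6 gives $s_c(H[\Lambda])=0$. This is a contradiction.

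**Step 3: Duplicating an agent of $W$ adds $e_a$.**

Form $V$ by inserting a new agent $y$ immediately before $x$ on each list of $W$ that contains $x$. By (L2), $s(V)$ is $(\alpha+1,j)$ or $(\alpha,j+1)$. Suppose it is the latter.

By (3), $V^{-b}$ contains all agents of $V$, and $s_a(V^{-b})\ge\alpha+1$. Lemma 1 gives $s(V^{-b})=(\alpha+1,j)$. This prefix is feasible, so $g^r$ serves everyone in $V$. Splitting at $(i,j)$ now gives $s_b(V)\le j$, a contradiction.

**Step 4: The ledgers agree on every $bc$-system $X$.**

After appending exclusive agents, we may assume $|X_b|\ge j$. Write $X_b$ as a list $H$ of length $j$ followed by a list $B$. Let $\Lambda=X_c$, and let $\Lambda_0$ be $\Lambda$ without the agents of $H$. By definition, $s'(X)$ is the value of $s$ when $\Lambda$ is replaced by $\Lambda_0$. We show that this replacement does not change $s$.

Rename the agents of $W$ so that stripping $a$ gives $H$ and all other agents of $W$ are outside $X$. For an $ab$-system $V$ disjoint from $X-H$, let $Z(V,\Gamma)$ be the system whose lists are $V_a$, then $V_b$ followed by $B$, then $\Gamma$. Here $\Gamma$ is a sublist of $\Lambda$ consisting of $\Lambda_0$ and some agents of $V$. We claim that
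$$s(V)\le r\implies s_a(Z(V,\Gamma))=s_a(V). \tag{5}$$
For the lower bound, delete all agents outside $V$ and apply Step 2. For the upper bound, empty list $c$ and apply (L3). The agents of $B$ are then exclusive and last on list $b$.

Let $\beta(V,\Gamma)$ be the pair $(s_b,s_c)$ at $Z(V,\Gamma)$. If $s(V)\le r$ and $s_b(V)=j$, then (5) shows that its coordinates sum to $j+|X-H|$. A deletion weakly lowers both coordinates, and a cut of list $a$ weakly raises both. So neither operation changes $\beta$ when it leads from one such $V$ to another.

Applying this along the stripping of $W$ gives $\beta(W,\Gamma)=\beta(H,\Gamma)$.

Now let $x\in H$ be on $\Gamma$, and duplicate $x$ as in Step 3 to obtain $V$. Deleting the duplicate from $Z(V,\Gamma)$ gives $Z(W,\Gamma)$. Deleting $x$ gives a renamed copy of $Z(W,\Gamma-x)$. Hence $\beta(W,\Gamma)=\beta(W,\Gamma-x)$. Removing the agents of $H$ from $\Lambda$ one at a time, we conclude that
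$$\beta(H,\Lambda)=\beta(W,\Lambda)=\beta(W,\Lambda_0)=\beta(H,\Lambda_0).$$
Thus $s(X)=s'(X)$. ∎

### 5.4 Proof of Theorem 1

By Lemma 4, it suffices to prove the following: if a ledger $s$ splits at $q\in\mathbb Z_{\ge0}^C$, then $g^q$ is pairwise sequential. We use induction on $\sum_c q_c$. If $q$ has at most two nonzero coordinates, there is nothing to prove.

Otherwise, by Lemma 7, the order $\rhd$ begins with the slots within $q$. Let $w$ be the first slot at which a third category appears. Before $w$ there are $i\ge1$ slots of a category $a$ and $J\ge1$ slots of a category $b$. Name the two categories so that the last of these slots is $(b,J)$. Let $j_0<J$ be the number of slots of $b$ before $(a,i)$.

Lemma 8, applied to $w$, shows that $s^{ab}$ splits at $(i,J)$. Let $j$ be the least integer in $[j_0,J]$ such that $s^{ab}$ splits at $(i,j)$. Consider any other category $d$.

- Lemma 8, applied to $(b,J)$, shows that $s^{ad}$ splits at $(i,0)$.
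- If $j=j_0$, Lemma 8 applied to $(a,i)$ shows that $s^{bd}$ splits at $(j,0)$.
- If $j>j_0$, Lemma 9 gives the same conclusion.

Pairs disjoint from $\{a,b\}$ split at $0$. By (1), $s$ splits at $r=ie_a+je_b$, where $0\ne r\le q$.

Put $t=s/r$. By Lemma 3, the stage of $s$ with capacity $q$ is the stage $\sigma^r$ followed by the stage of $t$ with capacity $q-r$. Evaluating $s=\sigma^q*(s/q)$ at $E_r\oplus Y$ then shows that $t$ splits at $q-r$. The induction hypothesis applies to $t$, which proves Theorem 1. ∎

## 6. Restoring Maximum Cardinality

A pairwise sequential rule may leave units unused that another matching would allocate. We now repair this without losing regularity or removing any served agent.

Let $g=g^q$ for a ledger. Give each agent $x$ copies $(x,1),\dots,(x,k)$ with her eligibility. Each category ranks copies first by increasing level and then by its original priority. For a set $A$ of copies, write $g(A)$ for the outcome on the induced system, and put
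$$\Phi(A)=\{(x,k):x\text{ an agent}\}\cup\{(x,\ell-1):(x,\ell)\in A\setminus g(A),\ \ell>1\}.$$
By substitutability, $A\setminus g(A)$ grows with $A$, so $\Phi$ is monotone.

> **Algorithm 2 (Promotion Rule).** Iterate $\Phi$ from the empty set until its least fixed point $A^*$ is reached. Serve the agents who have a copy in $g(A^*)$.

**Theorem 2.** *For every ledger, the promotion rule $f$ is regular, has maximum cardinality, and satisfies $g(X)\subseteq f(X)$ for all $X$.*

*Proof.* At any fixed point, an agent's copies occupy an interval of levels $[\ell,k]$, and all those with level greater than $\ell$ are rejected. So at most one copy is served. The agent is unserved exactly when her level-one copy is present and rejected.

**Validity and anonymity:** Take a matching that witnesses validity of $g$ at $A^*$, and identify copies with agents. If $y\in X_c$ is unserved, then $(y,1)$ is rejected. Category $c$ is therefore full of level-one copies of agents above $y$. Anonymity is clear.

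**Maximum cardinality:** Suppose there is an augmenting path $x_0,c_1,x_1,\dots,x_{t-1},c_t$ with distinct categories, so $t\le k$. Here $x_0$ is unserved, $x_h$ is assigned to $c_h$, and $c_t$ has a vacancy.

We claim that $x_h$ has a rejected copy of level at most $h+1$. This holds for $h=0$. If it holds for $h-1$, respect for priorities at $c_h$ shows that the served copy of $x_h$ has level at most $h<k$. Her next copy is present and rejected, which proves the claim. The rejected copy of $x_{t-1}$ contradicts non-wastefulness at $c_t$.

**Substitutability:** The least fixed point for $X-x$ is contained in that for $X$. A level-one copy rejected in the former is rejected in the latter.

**Containment:** The level-one copies form a prefix of the system of all copies. By part 3 of Lemma 2, the level-one copy of each member of $g(X)$ is served in that system. It therefore cannot be rejected at $A^*$.

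**Tail independence:** All fixed points serve the same agents. Indeed, a fixed point $A$ contains $A^*$, so everyone unserved at $A^*$ is unserved at $A$. Also $|g(A)|\ge|g(A^*)|$ by part 2 of Lemma 2.

Now alter list $c$ after an unserved agent $y$. Use a common population for the two systems, treating copies on no list as rejected. The system of copies changes only after $(y,1)$ on list $c$. Tail independence of $g$ shows that $g(A^*)$ is unchanged. Thus $A^*$ remains a fixed point and serves the same agents. ∎

**Corollary 1.** *The following classes have the same restrictions to scarce systems: regular rules, regular rules with maximum cardinality, and pairwise sequential rules.*

Outside scarce systems, the stages need not determine the rule.

**Example 3.** Take unit capacities and lists $X_1=(x,u)$, $X_2=(y,v)$, $X_3=(x,y)$. Picks in the order $1,2,3$ serve $\{x,y\}$. SCU with this order serves $\{x,y,v\}$, whereas Algorithm 2 serves $\{x,y,u\}$. Both rules are regular and have maximum cardinality, and they agree on scarce systems.

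## 7. Consequences for Sequential and Simultaneous Processing

### 7.1 Unit Capacities

**Proposition 2.** *If every capacity is one, each regular rule agrees on scarce systems with SCU under some strict precedence order.*

*Proof.* Consider a stage with capacity $e_a+e_b$, and suppose its ledger charges a lone agent on both lists to $a$. If the lists have different heads, both are served. If they have the same head, $b$ continues to its next agent. So the stage is a pick by $a$ followed by a pick by $b$.

Theorem 1 therefore gives a sequence of picks. On a scarce system these picks fill every unit, so SCU with the same order keeps exactly the picked pairs. ∎

For unit capacities we can drop two axioms. A family of *personal orders* gives, for each agent $x$ and eligibility set $T$, a strict order on $T$. In deferred acceptance, categories propose down their lists, and each agent holds her best offer under this order.

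**Theorem 3.** *Suppose every capacity is one and $f$ is valid and substitutable. Then there are personal orders such that $f$ always serves every agent matched by deferred acceptance. The two served sets coincide on scarce systems.*

*Proof.* Fix $x$, $T$ and a nonempty $S\subseteq T$. A *star* consists of $x$ and one exclusive *probe* for each category in $T$, with $x$ above exactly the probes of $S$. Validity implies that all categories in $T$ are filled and that $x$ takes a category $\varphi\in S$. The probe of $\varphi$ is the only unserved agent.

Replace the probe of $c$ by a new one, either in the same position or moved from above $x$ to below her. We claim that $\varphi$ stays the same or becomes $c$. In the system with both probes, the new one placed lower, the new probe is unserved. Substitutability shows that the served set is that of the old star. Deleting the old probe keeps every other served probe served, which proves the claim.

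Applying the claim in both directions shows that $\varphi$ does not depend on the names of the probes. Write it as $\varphi(S)$. The claim also gives $\varphi(S\setminus\{c\})=\varphi(S)$ whenever $c\ne\varphi(S)$. Hence $\varphi$ selects the best element under a strict order on $T$, which we take as the personal order.

Run deferred acceptance on any system. Insert a fresh probe on each list immediately after the entries to which that category proposed. If $x$ holds $c$, the star around $x$ rejects the probe of $c$. By substitutability, so does the enlarged system.

An agent who received no offer lies below such a probe on each of her lists, so she is unserved. The only remaining candidates are the matched agents and the probes of unmatched categories. There are exactly $k$ of them, and all $k$ categories are filled, so all are served. Deleting the probes proves the containment. On scarce systems both sets have $k$ members. ∎

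Conversely, these deferred acceptance rules are valid (Pathak et al., 2024). They are substitutable because removing an agent harms no other agent on her side (Gale and Sotomayor, 1985). Orders that depend on names show that Theorem 1 needs anonymity. For $k\ge3$, orders that depend on eligibility sets show that it needs tail independence.

### 7.2 Two Categories versus Three

With larger capacities, two-category stages cannot be replaced by picks.

**Proposition 3.** *For two categories, there are at least $2^{(Q-1)!}$ regular maximum-cardinality rules that differ on scarce systems. All but at most two of these also differ there from every sequence of picks.*

*Proof.* Let $n=Q-1$. Up to renaming, there are $n!$ systems with the same $n$ agents on both lists. For any set $F$ of them, use Example 2 with
$$h(O)=\begin{cases}\min(|O|,q_a-1),&|O|<n,\\ q_a-1+\mathbf 1[O\in F],&|O|=n,\\ q_a,&|O|>n.\end{cases}$$
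Append $Q$ exclusive agents to each list of such an $n$-agent system $O$. Algorithm 1 serves exactly one exclusive agent, and she belongs to $b$ precisely when $O\in F$. A sequence of picks always serves an exclusive agent of its last category. Theorem 2 supplies maximum cardinality. ∎

A *sharing system* for categories $a,c$ is a scarce system in which $m$ agents appear on just these two lists, within the first $q_a$ and $q_c$ positions respectively, and everyone else is exclusive. Every valid rule serves all $m$ shared agents. The number that $a$ *pays for* is $q_a$ minus the number of its served exclusive agents.

**Proposition 4.**

1. *With two categories, some regular maximum-cardinality rule makes them pay for $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ shared agents in every sharing system.*
2. *For every regular rule and any three categories, two of them, $a$ and $c$, have a sharing system with $m=\min(\lceil q_a/2\rceil,\lceil q_c/2\rceil)$ in which $c$ pays for every shared agent.*

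*Proof.* (1) Use the equal-split ledger and Theorem 2. A terminal prefix contains at least the first $q_d$ entries of each list $d$, so it lists every shared agent twice.

(2) In the sequence given by Theorem 1, consider the first stage after which all three categories have been allotted at least half their capacity. Let $r$ be the total capacity of the earlier stages. One of the three categories, $a$, has $r_a<q_a/2$. Another, $c$, does not take part in this stage, so $r_c\ge q_c/2$.

Place the shared agents at the head of list $c$, and immediately after $r_a$ exclusive agents on list $a$. Complete all lists with exclusive agents. Since $r_a+m\le q_a$, this is a sharing system.

Since $m\le r_c$, the earlier stages serve all shared agents. They serve exactly the first $r_d$ agents of each list $d$, because these sets are disjoint. Only exclusive agents remain, so $a$ serves $q_a$ exclusive agents in total. ∎

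## 8. Conclusion

For valid rules, anonymity, substitutability and tail independence force sequential processing on scarce systems. At most two categories take part in each stage, and requiring maximum cardinality removes none of these possibilities. With unit capacities, the resulting rules are exactly the SCU rules. With larger capacities, two categories can share patients in ways that no precedence order reproduces.

On systems where the stages fail to reach maximum cardinality, our theorem identifies agents who must be served but does not classify the possible completions. That classification remains open.
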